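# Sharp Worst-Case Generalization of Transformer-Based Neural Quantum States under Born Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer-based neural quantum states can predict an unseen wavefunction from $N$ configuration–amplitude pairs given in context. Qin, Qu and Hero recently bounded the squared error of the predicted state by $O(\sqrt{\log N/N})$ times the volume of the configuration space, using depth roughly $\sqrt N$ times the system size. We determine how far this guarantee can be improved when the amplitudes are exact and the configurations follow the Born distribution of the unknown state.

For every ensemble of pure states with covariance operator $\Sigma$, we prove that the best predictor has mean infidelity at most $\kappa_N\operatorname{tr}\sqrt\Sigma$, where $\kappa_N=(2N)^N/(2N+1)^{N+1/2}\sim(2eN)^{-1/2}$. The bound has no volume factor, and for every $N$ some ensembles attain it exactly. For the Barron-type classes of Qin, Qu and Hero, we prove lower bounds that hold at every depth. The exponent $1/2$ cannot be improved uniformly over qudit systems, and the optimal worst-case exponent in continuous dimension $p$ is $\frac12+\frac1{2p+2}$. A two-layer Transformer attains both exponents. Finally, in the worst case over ensembles, one exact amplitude is asymptotically worth $e/2$ copies of the state in optimal quantum tomography.

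## 1 Introduction

A many-body wavefunction has exponentially many amplitudes, and a numerical method can inspect only a few of them. Neural quantum states [3] rely on a network to supply the rest, and Transformer models can do so for a whole family of systems [4]. In in-context learning (ICL), the network is frozen. It receives $N$ configurations with their amplitudes and predicts the amplitude at any other configuration.

Qin, Qu and Hero [1] analyze this procedure using the approximation theory of Li et al. [2]. They consider classes of states whose Fourier transforms share an envelope with first moment $C$. On a configuration space of volume $\alpha$, their argument bounds the squared error of the predicted density operator by $O(\alpha C^2\sqrt{\log N/N})$. The depth is linear in the system size and in $\sqrt N$, up to logarithms. No lower bound is given.

The sampling distribution matters. Theorem 2 of [1] leaves it arbitrary, but its proof converts pointwise error to state error in a way that requires uniform samples. Some restriction is needed, since a distribution can avoid the region where two states differ. For uniform samples, a classical argument gives error of order $1/N$ (Appendix E), which makes the rate $N^{-1/2}$ look loose. However, neural quantum states are usually fitted on samples from the Born distribution $|\psi|^2$. This is the protocol in the generalization experiments of [5] and the pre-training experiments of [6].

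> **Question**: What is the smallest state error that can be guaranteed from $N$ Born-sampled amplitudes, and how deep must a Transformer be to approach it?

We answer this question in the worst case. Theorem 1 gives a bound for arbitrary ensembles whose constant is exact for every $N$. Theorem 2 shows that, on the classes of [1], two layers give error $O(\sqrt\alpha RC/\sqrt N)$, where $R$ bounds the radius of the domain. Theorem 3 shows that no predictor improves on this by more than a factor $O(nd^{3/2})$ on suitable classes of $n$ qudits of dimension $d$. Theorems 2 and 3 also give the exact exponent in each continuous dimension. Theorem 4 compares amplitudes with physical copies of the state.

The main step is a pair of inequalities describing how one Born example shrinks an arbitrary posterior covariance. Together they show that a coupon-collector problem is exactly the hardest case. Earlier work is discussed at the end of Section 3, and all proofs are in the appendices.

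**Notation**: We write $\langle f,g\rangle=\int\bar fg$, and $\|\cdot\|$ is the $L^2$ or Euclidean norm. For operators, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_1$ is the trace norm. Shannon entropy $\mathsf H$ and binary entropy $\mathsf h$ are in bits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise.

## 2 Basic Concepts

### 2.1 Quantum States and Function Classes

We use the two configuration spaces $\mathcal X\subset\mathbb R^p$ of [1].

- The **continuous domain** is the ball $\|x\|^2\le B$ with Lebesgue measure. Here $p=nD$ for $n$ particles in $\mathbb R^D$, and $R=\max\{1,\sqrt B\}$.
- The **discrete domain** is $\{0,\dots,d-1\}^n$, rescaled by $1/\sqrt{n(d-1)}$, with counting measure. Here $p=n$ and $R=\sqrt{d-1}$.

In both cases $\|x\|\le R$, and $\alpha$ denotes the measure of $\mathcal X$. A state is a function $\psi:\mathcal X\to\mathbb C$ with $\|\psi\|=1$.

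Write $\psi(x)=\int e^{i\omega\cdot x}F_\psi(\omega)\,d\omega$. The proofs in [1, 2] assume that the class $\mathcal G$ satisfies
$$\sup_{\psi\in\mathcal G}|\psi(0)|+\int\|\omega\|\sup_{\psi\in\mathcal G}|F_\psi(\omega)|\,d\omega\le C.\tag{1}$$
In [1] this is imposed on real and imaginary parts separately, which changes $C$ by at most a factor of two.

Set $e_0=1$ and $e_\omega(x)=(e^{i\omega\cdot x}-1)/\|\omega\|$. We say that $\mathcal G$ has *envelope constant* $C$ if one measure $\Lambda$ of mass at most $C$ represents every $\psi\in\mathcal G$ as
$$\psi(x)=\int h_\psi(\omega)\,e_\omega(x)\,\Lambda(d\omega),\qquad |h_\psi|\le1.\tag{2}$$
Condition (1) implies (2). Our upper bounds for classes assume only (2), and our hard classes satisfy (1). The scale-free form of the constant is
$$\Gamma=\sqrt\alpha\,RC.$$
Since $|e_\omega|\le R$, we have $\sqrt\alpha\sup|\psi|\le\Gamma$, and hence $\Gamma\ge1$.

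An *ensemble* is a random state $\psi_\theta$, where $\theta$ lies in a standard Borel probability space and $\psi_\theta(x)$ is jointly measurable. It plays the role of the task distribution in ICL. We write
$$\psi_0=\mathbb E\psi,\qquad \Sigma=\mathbb E(\psi-\psi_0)(\psi-\psi_0)^\dagger,\qquad \Phi=\operatorname{tr}\sqrt\Sigma .$$

### 2.2 Transformer

We use the architecture of [1, 2]. Each layer applies an attention map and then a feed-forward map:
$$\mathbf H\mapsto\mathbf H+\frac1N\sum_{l}\mathbf V_l\mathbf H\,\sigma(\mathbf H^\top\mathbf Q_l^\top\mathbf K_l\mathbf H),\qquad \mathbf H\mapsto\mathbf H+\mathbf U\operatorname{ReLU}(\mathbf W\mathbf H).$$
Here $l$ indexes heads and $\sigma$ is the entrywise logistic function. All weight matrices are square, and their common size is the *width*. Column $i\le N$ of the input is $(x_i,1,\operatorname{Re}y_i,\operatorname{Im}y_i)$, padded with zeros. Column $N+1$ holds the query $x$ with label $0$. The last two coordinates of that column in the output give $\widehat\psi(x)\in\mathbb C$.

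## 3 Generalization under Born Sampling

### 3.1 In-context Learning

A *Born context* consists of $N$ pairs $(x_i,y_i)$. Given $\psi$, the $x_i$ are independent with density $|\psi|^2$, and $y_i=\psi(x_i)$. A *predictor* is any measurable map from contexts to functions $\widehat\psi\in L^2(\mathcal X)$. This includes Transformers of every depth and width.

Let $\widetilde\psi=\widehat\psi/\|\widehat\psi\|$, or any unit vector if $\widehat\psi=0$. The infidelity is $\ell(\widehat\psi,\psi)=1-|\langle\widetilde\psi,\psi\rangle|^2$. It is the squared distance from $\psi$ to the line $\mathbb C\widetilde\psi$, and
$$\|\widetilde\psi\widetilde\psi^\dagger-\psi\psi^\dagger\|_F^2=2\ell,\qquad \ell\le\|\widehat\psi-\psi\|^2,\qquad \ell\le\|\widetilde\psi-\psi\|^2\le4\|\widehat\psi-\psi\|^2.\tag{3}$$
Upper bounds on $\|\widehat\psi-\psi\|^2$ and lower bounds on $\ell$ therefore cover both losses in Theorem 2 of [1].

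### 3.2 Exact Generalization Bound for Ensembles

Define
$$\kappa_N=\max_{0\le u\le1}\sqrt u\,(1-u)^N=\frac{(2N)^N}{(2N+1)^{N+1/2}}\le\frac1{\sqrt{2eN}}.$$

**Theorem 1.** *Consider Born contexts of size $N\ge1$.*

*(a) For every ensemble, the posterior mean satisfies $\mathbb E\|\widehat\psi-\psi\|^2\le\kappa_N\Phi$.*

*(b) Let $1\le k\le2N$, with $k<d^n$ in the discrete domain. There is an ensemble with $\Phi=k/\sqrt{2N+1}$ on which every predictor has $\mathbb E\,\ell\ge\kappa_N\Phi$.*

The proof is in Appendix A. By (3), the worst-case optimal error for density operators is exactly $2\kappa_N\Phi$ at these values of $\Phi$.

The conclusion of [1] asks for assumptions intrinsic to quantum learning, and a bound on $\Phi$ is one. If $\rho=\mathbb E\psi\psi^\dagger$ is the average density operator, then $\Phi\le\operatorname{tr}\sqrt\rho\le\Phi+1$. So $\Phi$ is determined, within $1$, by the Rényi-$\frac12$ entropy of $\rho$, and it does not depend on the basis.

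Every ensemble on a class with envelope constant $C$ has $\Phi\le\Gamma$ (Lemma 2), and the gap can be exponential. For the states $(\cos\theta|0\rangle+\sin\theta|1\rangle)^{\otimes n}$ with $\theta$ uniform on $[0,1]$, we have $\Gamma\ge2^{n/2}$ but $\Phi\le\sqrt{n/6}$ (Appendix E). Uniform sampling admits no vanishing bound in terms of $\Phi$ and $N$ alone: learning the relative sign of two basis states takes $\Omega(d^n)$ uniform samples.

**Proof Sketch.** We track two functions of the posterior covariance, $a=\operatorname{tr}\Sigma$ and $\Phi=\operatorname{tr}\sqrt\Sigma$. One example gives an unbiased estimate of the overlap with every unit vector, with second moment at most one. It also removes all uncertainty about one amplitude. Together these effects reduce both $a$ and $\Phi$ by at least the fraction $a^2/\Phi^2$ in expectation. Solving the recursion gives (a). Equality holds when the unknown part of the state is a set of independent signs on disjoint regions of equal Born mass.

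### 3.3 Generalization Analysis for Transformers

The posterior mean may be hard to compute. A single attention step comes close to its worst-case performance.

**Theorem 2.** *Let $N\ge1$ and $0<\delta<1$. In each case below, there is a Transformer with two layers and at most three heads per layer that has the stated error on Born contexts.*

*(a) If $\mathcal G$ has envelope constant $C$, then every $\psi\in\mathcal G$ satisfies*
$$\mathbb E\|\widehat\psi-\psi\|^2\le\frac{\Gamma}{2\sqrt N}+\delta.$$
*The width is $p+\operatorname{poly}(N,\Gamma,1/\delta)$.*

*(b) In the continuous domain, the bound in (a) can be replaced by $c_p\Gamma^2N^{-\frac12-\frac1{2p+2}}$, where $c_p$ depends only on $p$. For fixed $p$, the width is polynomial in $N$ and $\Gamma$.*

*(c) For an ensemble with uniformly bounded amplitudes, the mean squared error is at most $\Phi/(2\sqrt N)+\delta$, at some finite width.*

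The proof is in Appendix B. As in [1], this is an existence result. The weights depend on $N$, $\delta$ and the class or ensemble, and we do not bound their size. The network attends to the *reciprocals* $1/\bar y_i$ of the conjugated labels, which cancels the Born weight.

The constants in Theorems 1 and 2(c) differ asymptotically by $\sqrt{e/2}\approx1.166$. This is all that further layers can gain in the worst case over ensembles. The constant $1/2$ is asymptotically optimal in squared error for one attention step with a linear readout (Appendix B.4).

The next result places hard instances inside the classes of [1].

**Theorem 3.** *In each case below there is a class $\mathcal G$ of real states satisfying (1) such that every predictor using a Born context of size $N$ has $\sup_{\psi\in\mathcal G}\mathbb E\,\ell\ge\varepsilon$.*

*(a) In the discrete domain, let $k$ be a power of $d$ with $\max\{64,\sqrt N\}\le k\le\min\{N,d^{n-1}\}$. Then one can take*
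$$\Gamma=O\Big(\frac{nd^{3/2}k}{\sqrt N}\Big),\qquad \varepsilon=\frac{k}{6400N}=\Omega\Big(\frac{\Gamma}{nd^{3/2}\sqrt N}\Big).$$

*(b) In the continuous domain, fix $p$ and $B$. For all large $N$, one can take $C$ depending only on $p$ and $B$, and*
$$\varepsilon=\tfrac1{6400}\,N^{-\frac12-\frac1{2p+2}}.$$
*At the cost of a factor $O(\log^2N)$ in $\varepsilon$, one class works for all large $N$.*

The proof is in Appendix C. Two choices in (a) show that neither factor in $\sqrt\alpha/\sqrt N$ can be improved.

- Take $d=2$, $k\asymp\sqrt N$ and $n=1+\log_2k$. Then $\Gamma$ and $n$ are $O(\log N)$, while the error is $\Omega(N^{-1/2})$. So no bound $\operatorname{poly}(\Gamma,n)N^{-1/2-c}$ with $c>0$ holds at any depth.
- Take $k=N=d^{n-1}$. Then $C=O(n\sqrt d)$ and the error is constant. So $\sqrt\alpha$ cannot be replaced by a smaller power of $\alpha$.

These are worst-case statements. Particular classes may allow much faster rates.

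### 3.4 Comparison with Physical Copies of the State

An exact amplitude is a complex number of unlimited precision, so it might seem far more informative than a copy of $\psi$. In the worst case the advantage is a small constant.

**Theorem 4.** *In the discrete domain, suppose that the estimate comes from an arbitrary joint measurement of $\psi^{\otimes N}$.*

*(a) For every ensemble, some measurement achieves $\mathbb E\,\ell\le(\Phi+1)/(2\sqrt N)$.*

*(b) For $2\le k\le\min\{N,d^n-1\}$, there is an ensemble with $\Phi=k/\sqrt N$ on which every measurement has $\mathbb E\,\ell\ge(1-1/k)\,\Phi/(2\sqrt N)$.*

The proof is in Appendix D. Let $\Phi\to\infty$ and $\varepsilon\to0$, with enough qudits. Worst-case infidelity $\varepsilon$ then takes $(1+o(1))\Phi^2/(4\varepsilon^2)$ copies, or $(1+o(1))\Phi^2/(2e\varepsilon^2)$ Born-sampled amplitudes. The ratio is $e/2$.

We now relate these results to earlier work.

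- **ICL and sampling theory.** The closest results are the upper bounds of [1, 2]. Minimax rates for ICL with noisy labels appear in [7]. Recovery from exact values is well understood when the sampling density is chosen for the class [8], whereas here the unknown function determines the density. Samples that reveal their own probabilities were introduced in [9] for distribution testing and parameter estimation. We know of no earlier form of Theorem 1(a) or Theorem 3.

- **Borrowed techniques.** The overlap estimator is standard in variational Monte Carlo and in classical simulation [10]. Its use in Lemma 1 resembles covariance decay in stochastic localization [11]. The projection step there resembles the analysis of randomly pivoted Cholesky [12]. The ensemble in Theorem 1(b) is modeled on the extremal example for the missing mass [13]. The class filter in Theorem 2 is Pinsker's [14], and the linearization of sigmoid attention follows [2]. Lemma 4 uses Spencer's entropy method [15]. Theorem 4 adapts optimal pure-state estimation [16, 17], and related nonparametric tomography rates appear in [18].

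## 4 Conclusion

Under Born sampling, the exponent $1/2$ of [1] is a statistical limit in high dimension, even though the labels carry no noise. The logarithm can be removed, the volume factor reduced to its square root, and the depth reduced to two. For general ensembles, the sharp bound is $\kappa_N\operatorname{tr}\sqrt\Sigma$.

We do not know whether a Transformer of polynomial size attains the constant $1/\sqrt{2e}$, or whether training finds the construction of Theorem 2. The factor $nd^{3/2}$ between Theorems 2(a) and 3(a) also remains.

## Appendix A: Proof of Theorem 1

### A.1 The Effect of One Example

**Lemma 1.** *Consider an ensemble with $0<\Phi<\infty$, and put $a=\operatorname{tr}\Sigma$. Let $\Sigma'$ be the posterior covariance given one Born example $\mathcal O=(X,\psi(X))$. Then*
$$\mathbb E\operatorname{tr}\Sigma'\le a-\frac{a^3}{\Phi^2},\qquad \mathbb E\operatorname{tr}\sqrt{\Sigma'}\le\Phi-\frac{a^2}{\Phi}.$$

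*Proof.* Write $\Sigma=\sum_j\lambda_j\phi_j\phi_j^\dagger$ with orthonormal $\phi_j$ and $\lambda_j>0$. The coefficients $c_j=\langle\phi_j,\psi-\psi_0\rangle$ are centered and uncorrelated, with $\mathbb E|c_j|^2=\lambda_j$. Almost surely $\psi-\psi_0=\sum_jc_j\phi_j$. Hölder's inequality gives
$$\sum_j\lambda_j^2\ge a^3/\Phi^2,\qquad \sum_j\lambda_j^{3/2}\ge a^2/\Phi.\tag{4}$$

*First inequality.* Almost surely $\psi(X)\ne0$, so $Z_j=\overline{\phi_j(X)}/\overline{\psi(X)}$ is a well-defined function of $\mathcal O$. Integrating against $|\psi|^2$ gives
$$\mathbb E[Z_j\mid\psi]=\langle\phi_j,\psi\rangle,\qquad \mathbb E|Z_j|^2\le1.$$
Put $\widehat c_j=\mathbb E[c_j\mid\mathcal O]$. Then
$$\lambda_j=\mathbb E[c_j\bar Z_j]=\mathbb E[\widehat c_j\bar Z_j]\le(\mathbb E|\widehat c_j|^2)^{1/2}.$$
Hence
$$\mathbb E|c_j-\widehat c_j|^2\le\lambda_j-\lambda_j^2.\tag{5}$$
Summing over $j$ and using (4) proves the first inequality.

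*Second inequality.* Define
$$g=(\lambda_j^{-1/4}c_j)_j,\qquad v(x)=\big(\lambda_j^{1/4}\,\overline{\phi_j(x)}\big)_j,\qquad Vz=\sum_j\lambda_j^{1/4}z_j\phi_j\quad(z\in\ell^2).$$
Then $\mathbb E\|g\|^2=\int\|v\|^2=\|V\|_F^2=\Phi$ and $\psi-\psi_0=Vg$. Also $(Vg)(x)=\langle v(x),g\rangle$ for almost every $x$. Since $X$ has a density given $\psi$,
$$\langle v(X),g\rangle=\psi(X)-\psi_0(X)\quad\text{almost surely}.$$
The right side is a function of $\mathcal O$. Therefore $g'=g-\mathbb E[g\mid\mathcal O]$ is orthogonal to $v(X)$.

Let $P$ be the orthogonal projection onto $v(X)^\perp$, and let $M=\mathbb E[g'g'^\dagger\mid\mathcal O]$. Then $\Sigma'=VPMPV^\dagger$, so
$$\operatorname{tr}\sqrt{\Sigma'}=\|VPM^{1/2}\|_1\le\|VP\|_F\|M^{1/2}\|_F\le\tfrac12\big(\|VP\|_F^2+\operatorname{tr}M\big).\tag{6}$$
By (5) and (4),
$$\mathbb E\operatorname{tr}M\le\sum_j\lambda_j^{-1/2}(\lambda_j-\lambda_j^2)\le\Phi-a^2/\Phi.$$

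For the other term, put $s(x)=\|Vv(x)\|^2=\sum_j\lambda_j|\phi_j(x)|^2$. With the convention $0/0=0$,
$$\|VP\|_F^2=\Phi-s(X)/\|v(X)\|^2.$$
For almost every $x$, $s(x)$ is the variance of $\psi(x)$. So the marginal density of $X$ satisfies $\mathbb E|\psi(x)|^2\ge s(x)$. By Cauchy–Schwarz,
$$\mathbb E\|VP\|_F^2\le\Phi-\int\frac{s^2}{\|v\|^2}\le\Phi-\frac{(\int s)^2}{\int\|v\|^2}=\Phi-\frac{a^2}\Phi.$$
Substituting both bounds in (6) finishes the proof. ∎

### A.2 Solving the Recursion

We may assume $\Phi<\infty$. Let $\Sigma_t$ be the posterior covariance after $t$ examples, and put
$$a_t=\mathbb E\operatorname{tr}\Sigma_t,\qquad \Phi_t=\mathbb E\operatorname{tr}\sqrt{\Sigma_t}.$$
The error of the posterior mean is $a_N$. We may assume $a_N>0$, so that $a_t>0$ for $t\le N$. Since $\operatorname{tr}\Sigma_t\le1$, we have $a_t\le\Phi_t$.

Given the first $t$ examples, the next one is a Born example from the posterior ensemble. Apply Lemma 1 to that ensemble, noting that it is trivial when $\Sigma_t=0$. Averaging with Hölder's inequality gives
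$$a_{t+1}\le a_t-a_t^3/\Phi_t^2,\qquad \Phi_{t+1}\le\Phi_t-a_t^2/\Phi_t.\tag{7}$$

Define $\Psi_0=\Phi$, $u_t=a_t^2/\Psi_t^2$ and $\Psi_{t+1}=(1-u_t)\Psi_t$. The map $z\mapsto z-a_t^2/z$ is increasing for $z>0$. So induction gives $\Psi_t\ge\Phi_t\ge a_t>0$ for $t\le N$.

The first inequality in (7) now gives $a_{t+1}\le(1-u_t)a_t$. Dividing by $\Psi_{t+1}$ shows that $u_{t+1}\le u_t$. Therefore
$$a_N=\sqrt{u_N}\,\Phi\prod_{t<N}(1-u_t)\le\Phi\sqrt{u_N}\,(1-u_N)^N\le\kappa_N\Phi.$$
This proves (a).

### A.3 The Extremal Ensemble

Let $b_0,\dots,b_k$ be unit vectors with disjoint supports, and let $u=1/(2N+1)$. With independent uniform signs $\xi_j$, set
$$\psi=\sqrt{1-ku}\;b_0+\sqrt u\sum_{j=1}^k\xi_jb_j.\tag{8}$$
Then $\Phi=k\sqrt u$. The law of the sampled positions does not depend on the signs.

Let $U$ be the set of $j\ge1$ whose support contains no sample. Given the context, the signs in $U$ remain independent and uniform, and all other signs are known. If $\mu$ is the posterior mean, then
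$$\mathbb E[\psi\psi^\dagger\mid\text{context}]=\mu\mu^\dagger+u\sum_{j\in U}b_jb_j^\dagger .$$
Here $\mu\perp b_j$ for $j\in U$, and $\|\mu\|^2=1-u|U|\ge u$. The largest eigenvalue is therefore $1-u|U|$, and it bounds the conditional fidelity of any prediction. Thus
$$\mathbb E\,\ell\ge u\,\mathbb E|U|=ku(1-u)^N=\kappa_N\Phi.\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 Spectral Representation of the Class

Define $T:L^2(\Lambda)\to L^2(\mathcal X)$ by $Th=\int h(\omega)e_\omega\,\Lambda(d\omega)$. Put
$$G=C\,TT^\dagger=\sum_j\nu_j\phi_j\phi_j^\dagger,$$
with orthonormal $\phi_j$ and positive eigenvalues $\nu_1\ge\nu_2\ge\cdots$.

**Lemma 2.** *We have $\operatorname{tr}G\le\Gamma^2$. Every $\psi\in\mathcal G$ equals $G^{1/2}g$ for some $\|g\|\le1$. Each $\phi_j$ equals $Th_j$ with $\int|h_j|\,d\Lambda\le C/\sqrt{\nu_j}$. Every ensemble on $\mathcal G$ has $\Phi\le\Gamma$.*

*Proof.* First, $\operatorname{tr}G=C\int\|e_\omega\|^2d\Lambda\le C^2\alpha R^2$. Second, $\psi=(\sqrt C\,T)(h_\psi/\sqrt C)$ with $\|h_\psi/\sqrt C\|\le1$, so the polar decomposition gives $g$. Third, $h_j=CT^\dagger\phi_j/\nu_j$ has squared norm $C/\nu_j$, and Cauchy–Schwarz bounds its integral. Finally, with $g$ chosen of least norm,
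$$\Phi=\|G^{1/2}\operatorname{Cov}(g)^{1/2}\|_1\le\sqrt{\operatorname{tr}G}.\qquad∎$$

### B.2 Transformer Implementation of a Linear Filter

**Lemma 3.** *Let $A=\sum_{j=1}^kw_j\phi_j\phi_j^\dagger$, with $k\ge1$, any orthonormal $\phi_j$, and $w_j\in[0,1]$. Let $\|f\|\le1$ and $Y\ge\alpha^{-1/2}$. There is a two-layer, three-head Transformer such that every state with $|\psi|\le Y$ satisfies*
$$\mathbb E\|\widehat\psi-\psi\|^2\le\|f+A\psi-\psi\|^2+\|A\|_F^2/N+\delta.\tag{9}$$
*If $f=0$, $Y=\Gamma/\sqrt\alpha$, and the $\phi_j$ are eigenfunctions of $G$ with $\nu_j>\tau$, then the width is $p+\operatorname{poly}(k,\Gamma,1/\tau,1/\delta)$.*

*Proof.* Fix $0<\eta<1$. In this proof, a *network* is a ReLU network with one hidden layer.

*Step 1: features.* Choose networks $f'$ and $\phi_j'$ with $\|f'-f\|\le\eta$ and $\|\phi_j'-\phi_j\|\le\eta/(3k)$. They exist by Barron's theorem (Appendix E) and the density of trigonometric polynomials. The kernel
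$$A'(x,x')=\sum_jw_j\phi_j'(x)\overline{\phi_j'(x')}$$
satisfies $\|A'-A\|_F\le\eta$.

For eigenfunctions of $G$, apply Barron's theorem and Lemma 2 to the real and imaginary parts, using the uniform probability measure on $\mathcal X$. With $O(q)$ units this gives $\|\phi_j'-\phi_j\|^2\le8\Gamma^2/(\tau q)$.

*Step 2: reciprocals.* Put $\epsilon=\eta/\sqrt\alpha$ and $\zeta(t)=t/(t^2+\epsilon^2)$. The mean of $1/(\epsilon^2+|y|^2\cos^2\beta)$ over $\beta$ is $1/(\epsilon\sqrt{\epsilon^2+|y|^2})$. So for $y\neq0$,
$$r_0(y):=\frac1{2\pi}\int_0^{2\pi}e^{i\beta}\zeta\big(\operatorname{Re}(ye^{-i\beta})\big)\,d\beta=\frac1{\bar y}\Big(1-\frac\epsilon{\sqrt{|y|^2+\epsilon^2}}\Big).$$
Thus $|y\,r_0(y)|\le1$ and $\big||y|^2r_0(y)-y\big|\le\epsilon$.

Replace the integral by an average over $J$ equally spaced angles. Replace $\zeta$ by its piecewise linear interpolant at the multiples of $Y/J$ in $[-Y,Y]$. The result is a network $r$ with $O(J^2)$ units and $r(0)=0$.

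Since $|\zeta|\le1/(2\epsilon)$ and $|\zeta'|\le\epsilon^{-2}$, we have $|r-r_0|=O(Y/(\epsilon^2J))$ for $|y|\le Y$. Some $J=O(\alpha Y^2/\eta^3)$ makes this at most $\eta/Y$. Every state with $|\psi|\le Y$ then satisfies
$$|\psi\,r(\psi)|\le1+\eta,\qquad \big\||\psi|^2r(\psi)-\psi\big\|\le2\eta.\tag{10}$$

*Step 3: error.* Consider the predictor
$$\psi'(x)=f'(x)+\frac1N\sum_{i=1}^NA'(x,x_i)\,r(y_i).$$
Its mean is $f'+A'[\,|\psi|^2r(\psi)\,]$, which lies within $6\eta$ of $f+A\psi$ by (10). The examples are independent, so its variance is at most
$$\frac1N\int\|A'(\cdot,x)\|^2\,|\psi(x)\,r(\psi(x))|^2dx\le\frac{(1+\eta)^2(\|A\|_F+\eta)^2}N.$$
We have $\|A\|_F^2\le k$ and $\|f+A\psi-\psi\|\le2$. Hence $\psi'$ satisfies (9) with $O(k\eta)$ in place of $\delta$. Choose $\eta$ of order $\delta/k$ so that this term is at most $\delta/2$.

*Step 4: layers.* Set the first attention map to zero. The first feed-forward map writes $\phi_j'(x_i)$ and $r(y_i)$ into unused coordinates, and writes $f'(x_i)$ into the output coordinates. The constant input coordinate supplies the biases.

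The real and imaginary parts of $A'(x,x_i)$ are now bilinear forms in the query column and column $i$. For $\gamma>0$, give the second layer three heads that write to the output coordinates:

| Head | Score | Value |
|---|---|---|
| 1 | $\gamma\operatorname{Re}A'(x,x_i)$ | $4r(y_i)/\gamma$ |
| 2 | $\gamma\operatorname{Im}A'(x,x_i)$ | $4\mathrm i\,r(y_i)/\gamma$ |
| 3 | $0$ | $-4(1+\mathrm i)\,r(y_i)/\gamma$ |

Set the second feed-forward map to zero. The query contributes no value, because $r(0)=0$. As $\gamma\to0$, $4(\sigma(\gamma t)-\frac12)/\gamma\to t$ uniformly on bounded sets. All features are bounded, so the output converges uniformly to $\psi'$, and a small $\gamma$ gives (9). Steps 1 and 2 give the width. ∎

### B.3 Choice of the Filter

For (a) and (b), take $f=0$ and $w_j=1-\sqrt{\tau/\nu_j}$ for the eigenvalues $\nu_j>\tau$ of $G$. There are at most $\Gamma^2/\tau$ of them. If there are none, use the zero predictor. By Lemma 2,
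$$\|A\psi-\psi\|^2\le\sup_j\nu_j\min\{1,\tau/\nu_j\}\le\tau.$$

*(a)* The inequality $t(1-t)\le1/4$ gives $w_j^2\le\nu_j/(16\tau)$. So the error is at most $\tau+\Gamma^2/(16\tau N)+\delta$. Take $\tau=\Gamma/(4\sqrt N)$.

*(b)* Partition $\mathcal X$ into at most $m^p$ cells of diameter at most $2R\sqrt p/m$. Let $\Pi$ project onto the functions constant on each cell. Every $e_\omega$ is $1$-Lipschitz, so Ky Fan's principle gives
$$\sum_{j>m^p}\nu_j\le\operatorname{tr}\big((I-\Pi)G\big)=C\int\|(I-\Pi)e_\omega\|^2d\Lambda\le\frac{4p\Gamma^2}{m^2}.$$
At most $2m^p$ eigenvalues therefore exceed $\tau=4p\Gamma^2m^{-p-2}$. The error is at most $\tau+2m^p/N+\delta$. Take $m=\lceil N^{1/(2p+2)}\rceil$ and $\delta=1/(2N)$.

*(c)* Assume $0<\Phi<\infty$, since the other cases are immediate. Use the first $k$ eigenpairs $(\lambda_j,\phi_j)$ of $\Sigma$, with $w_j=N\lambda_j/(1+N\lambda_j)$ and $f=(I-A)\psi_0$. The ensemble average of the first two terms of (9) is
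$$\sum_{j\le k}\frac{\lambda_j}{1+N\lambda_j}+\sum_{j>k}\lambda_j\le\frac\Phi{2\sqrt N}+\sum_{j>k}\lambda_j.\tag{11}$$
Choose $k$ so that the tail is at most $\delta/2$, and apply Lemma 3 with $\delta/2$. ∎

### B.4 Optimality of the Constant for One Attention Step

One attention step followed by a linear readout produces a sum of functions of single examples. Consider (8) with $u=1/N$ and $k\le N$, and fix $j$. Let $s_i=\xi_j\mathbf 1\{b_j(x_i)\ne0\}$.

Given example $i$, the mean of $\xi_j$ is $s_i$, and the mean of $s_l$ is $us_i$ for $l\ne i$. So $\xi_j-\frac N{2N-1}\sum_ls_l$ is orthogonal to every function of a single example. Its second moment is $\frac{N-1}{2N-1}$. Summing over $j$, every such predictor has mean squared error at least $\frac{N-1}{2N-1}\,\Phi/\sqrt N$.

## Appendix C: Proof of Theorem 3

Some sign patterns in (8) have large Fourier coefficients, and (1) takes a supremum over the class. We therefore select a large family of patterns whose coefficients are all small.

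### C.1 Fourier-Flat Patterns

**Lemma 4.** *For each $q\ge1$ there is $\vartheta=\vartheta(q)$ with the following property. Let $k\ge64$, and consider at most $qk$ complex linear forms on $\mathbb R^k$ with coefficients of modulus at most $1$. There are $\xi^0\in\{\pm1\}^k$ and a family $\mathcal S$ of at least $2^{0.8k}$ subsets of $\{1,\dots,k\}$, all of one size, such that each form has modulus at most $\vartheta\sqrt k$ at*
$$z^S=(\xi_j^0\mathbf 1\{j\in S\})_j\qquad\text{for every }S\in\mathcal S.$$

*Proof.* Evaluate the forms at a uniform $\xi\in\{\pm1\}^k$ and divide by $\vartheta\sqrt k$. Round the real and imaginary parts to the nearest integer. Each resulting integer $W$ has $\mathbb E|W|\le t:=2/\vartheta$.

The geometric law maximizes entropy among nonnegative integer laws with a given mean. Including the sign, this gives
$$\mathsf H(W)\le t+(1+t)\,\mathsf h\big(t/(1+t)\big).$$
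For large $\vartheta(q)$, the joint entropy of these at most $2qk$ integers is at most $0.1k$. So some set of at least $2^{0.9k}$ sign vectors shares all rounded values.

Fix $\xi^0$ in this set. For each $\xi$ in it, $(\xi^0-\xi)/2=z^S$ with $S=\{j:\xi_j\ne\xi_j^0\}$, and this vector obeys the required bounds. Keeping the most common size of $S$ loses a factor of at most $k+1\le2^{0.1k}$. ∎

### C.2 The Information Bound

**Lemma 5.** *Take $\mathcal S$ from Lemma 4, with $k\le100N$, and put $u=1/(100N)$. Let $b_0,\dots,b_k$ be real unit vectors with disjoint supports, and define*
$$\psi_S=\sqrt{1-u|S|}\;b_0+\sqrt u\sum_{j=1}^kz_j^Sb_j.\tag{12}$$
*For uniform $S\in\mathcal S$, every predictor has $\mathbb E\,\ell\ge k/(6400N)$.*

*Proof.* Let $J$ be the set of $j\ge1$ whose support contains a sample. All members of $\mathcal S$ have the same size. So each observed label is determined by its position, and the likelihood depends on $S$ only through $\mathbf 1\{J\subseteq S\}$. Each $j$ lies in $J$ with probability at most $Nu=0.01$. Therefore
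$$\mathsf H(S\mid\text{context})=\mathsf H(S\mid J)\ge0.8k-k\,\mathsf h(0.01)\ge0.7k.$$

Let $\widehat S\in\mathcal S$ minimize $\ell(\widehat\psi,\psi_{\widehat S})$, and put $\epsilon=\mathbb E|S\triangle\widehat S|/k$. Subadditivity and concavity of entropy give $\mathsf H(S\mid\text{context})\le k\,\mathsf h(\epsilon)$. Hence $\epsilon\ge1/8$.

We have $\langle\psi_S,\psi_{\widehat S}\rangle=1-u|S\triangle\widehat S|/2\in[0,1]$. By (3), $\sqrt\ell$ obeys the triangle inequality, so
$$\tfrac u2|S\triangle\widehat S|\le\ell(\psi_{\widehat S},\psi_S)\le4\,\ell(\widehat\psi,\psi_S).$$
Taking expectations gives $\mathbb E\,\ell\ge uk/64$. ∎

### C.3 The Discrete Domain

Write $k=d^m$ with $m\le n-1$, and label configurations by their integer site values $(t_1,\dots,t_n)$. Let $b_0$ be the normalized indicator of $\{t_1=0\}$. The other $k$ vectors are the normalized indicators of
$$\{t_1=1,\ (t_2,\dots,t_{m+1})=j\},\qquad j\in\mathbb Z_d^m.$$
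Apply Lemma 4 with $q=1$ to the forms $z\mapsto\sum_jz_je^{-2\pi is\cdot j/d}$ for $s\in\mathbb Z_d^m$. Let $\mathcal G$ consist of the states (12).

These states lie in the span of the $dk$ orthonormal plane waves $\chi$ on the first $m+1$ sites. The vector $b_0$ has $d$ nonzero coefficients, each of modulus $d^{-1/2}$. Each coefficient of the second term of (12) has modulus at most $\sqrt{u/(dk)}\cdot\vartheta\sqrt k$. Thus
$$W:=\sum_\chi\sup_S|\langle\chi,\psi_S\rangle|\le\sqrt d\,(1+\vartheta k\sqrt u).$$

In the rescaled coordinates, each $\chi$ has modulus $\alpha^{-1/2}$ and frequency of norm at most $2\pi n\sqrt d$. So (1), read for these atomic Fourier measures, holds with
$$C=(1+2\pi n\sqrt d)\,W/\sqrt\alpha.$$
To obtain ordinary Fourier transforms, multiply by $e^{-\epsilon\|x\|^2}$ and restore the values on the finite set $\mathcal X$ using fixed smooth bumps. For small $\epsilon$, this at most doubles the constant.

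Since $k\ge\sqrt N$ and $R\le\sqrt d$, we obtain $\Gamma=O(nd^{3/2}k/\sqrt N)$. Lemma 5 proves (a).

### C.4 The Continuous Domain

Implicit constants here may depend on $p$ and $B$. Fix a cube $x^0+[0,\varrho]^p$ inside $\mathcal X$ that avoids the origin. Fix a smooth real unit vector $b_0$, compactly supported in the interior of $\mathcal X$ away from the cube and the origin. Fix also a smooth real unit vector $b$ supported in $(0,1)^p$.

Put $\Delta=\varrho/m$ and $k=m^p$. The other $k$ vectors are
$$\Delta^{-p/2}\,b\big((x-x^0)/\Delta-j\big),\qquad j\in\{0,\dots,m-1\}^p.$$

Let $P_z(t)=\sum_jz_je^{-ij\cdot t}$. Apply Lemma 4 with $q=(7p)^p$ to the values of $P_z$ on the grid of spacing $2\pi/(7pm)$ in $[0,2\pi)^p$. By Bernstein's inequality, each partial derivative of $P_z$ is bounded by $m\sup|P_z|$. So $P_z$ differs from its value at the nearest grid point by at most $\frac\pi7\sup|P_z|$. It follows that $\sup|P_{z^S}|\le2\vartheta\sqrt k$ for every $S\in\mathcal S$.

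The states (12) vanish at the origin and satisfy
$$\sup_S|F_{\psi_S}(\omega)|\le|F_{b_0}(\omega)|+2\vartheta\sqrt{uk}\,\Delta^{p/2}|F_b(\Delta\omega)|.\tag{13}$$
The first term has a finite first moment independent of $N$. The first moment of the second term is
$$O\big(\sqrt{uk}\,\Delta^{-p/2-1}\big)=O\big(m^{p+1}/\sqrt N\big).$$
Take $m=\lceil N^{1/(2p+2)}\rceil$. Then (1) holds with $C=O(1)$, and $64\le k\le100N$ for large $N$. Lemma 5 gives the claimed bound.

For a single class, take the union over large $l$ of these constructions with $N=2^l$ and $m=\lceil(2^{l/2}/l^2)^{1/(p+1)}\rceil$. The first term of (13) is common to all $l$. The second terms have summable first moments $O(l^{-2})$, so the union satisfies (1). A predictor using $N\in(2^{l-1},2^l]$ examples is also a predictor using $2^l$ examples. Lemma 5 therefore gives the bound with a loss of $O(l^2)$. ∎

## Appendix D: Proof of Theorem 4

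*(a)* Let $w$ be a standard complex Gaussian vector. The mean of $(ww^\dagger)^{\otimes N}/N!$ is the projection onto the symmetric subspace, so these operators define a measurement there.

On input $\psi^{\otimes N}$, the outcome has density $|\langle w,\psi\rangle|^{2N}/N!$ with respect to the Gaussian law. Thus $w=t\psi+w_\perp$, where $|t|^2$ has the Gamma distribution of shape $N+1$, and $w_\perp$ is an independent standard Gaussian on $\psi^\perp$. Since $\mathbb E|t|^{-2}=1/N$, the output $Aw$ satisfies
$$\mathbb E[\ell\mid\psi]\le\mathbb E\big[\|Aw/t-\psi\|^2\mid\psi\big]\le\|A\psi-\psi\|^2+\|A\|_F^2/N.$$
Take $A=N\rho(I+N\rho)^{-1}$. As in (11), the average is at most $\operatorname{tr}\sqrt\rho/(2\sqrt N)$. Finally, $\operatorname{tr}\sqrt\rho$ is the trace norm of the block operator $[\Sigma^{1/2}\ \ \psi_0]$, which is at most $\Phi+1$.

*(b)* Put $\epsilon=k/N$ and take orthonormal $b_0,\dots,b_k$. Let
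$$\psi=\sqrt{1-\epsilon}\,b_0+\sqrt\epsilon\,\phi,$$
where $\phi$ is a Haar-random unit vector in the span of $b_1,\dots,b_k$. Then $\Phi=\sqrt{k\epsilon}=k/\sqrt N$.

Given an estimate, let $\widehat\phi$ be its normalized projection onto that span, chosen arbitrarily if the projection vanishes. Cauchy–Schwarz gives
$$\ell\ge\epsilon\,\big(1-|\langle\widehat\phi,\phi\rangle|^2\big).$$
The right side does not depend on the global phase of $\phi$, so we may average the input over that phase. The input becomes a mixture, over $M\sim\operatorname{Bin}(N,\epsilon)$, of fixed isometric images of $\phi^{\otimes M}$. The optimal estimation bound in Appendix E and Jensen's inequality give
$$\mathbb E\,\ell\ge\epsilon\,\mathbb E\frac{k-1}{M+k}\ge\epsilon\,\frac{k-1}{2k}=\Big(1-\frac1k\Big)\frac\Phi{2\sqrt N}.\qquad∎$$

## Appendix E: Auxiliary Materials

**Barron's theorem** [19, Theorem 1]. Let $f$ be real on the ball of radius $R$. Suppose that
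$$f(x)=f(0)+\int(e^{i\omega\cdot x}-1)F(d\omega),\qquad \int\|\omega\|\,|F|(d\omega)\le C'.$$
Let $\varsigma$ be bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For every probability measure on the ball and every $q\ge1$, some function $c_0+\sum_{l\le q}c_l\varsigma(a_l\cdot x+t_l)$ approximates $f$ with mean squared error at most $(2RC')^2/q$. We use $\varsigma(t)=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$.

**Optimal pure-state estimation** [16, 17]. From $M$ copies of a Haar-random unit vector in $\mathbb C^k$, every measurement has mean fidelity at most $(M+1)/(M+k)$.

**Uniform sampling.** The following standard argument (compare [20]) is included for contrast. Let $h_t$ be the projection of $h_\psi$ in $L^2(\Lambda)$ onto the span of the functions $\omega\mapsto\overline{e_\omega(x_i)}$, $i\le t$. It is determined by the first $t$ examples. These functions have squared norm at most $R^2C$, so
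$$\|h_\psi-h_t\|^2-\|h_\psi-h_{t+1}\|^2\ge\frac{|(\psi-Th_t)(x_{t+1})|^2}{R^2C}.$$
Sum over $0\le t\le N$ and use $\|h_\psi\|^2\le C$. For uniform samples, the average of $Th_0,\dots,Th_N$ then has mean squared $L^2$ error at most $\Gamma^2/(N+1)$.

**One-parameter families.** Let $\psi_\theta$ be continuously differentiable, with $\theta$ uniform on $[0,1]$ and $\int_0^1\|\partial_\theta\psi_\theta\|^2d\theta=\chi$. Expand $\psi_\theta-\mathbb E\psi=\sum_{j\ge1}\sqrt2\cos(\pi j\theta)f_j$. Then $\Sigma=\sum_jf_jf_j^\dagger$ and $\sum_j(\pi j)^2\|f_j\|^2=\chi$. Hence $\Phi\le\sum_j\|f_j\|\le\sqrt{\chi/6}$. The product states in Section 3.2 have $\chi=n$.

## References

[1] Z. Qin, Q. Qu and A. O. Hero III. Generalization of Transformer-based neural quantum states via in-context learning. arXiv:2610.03463, 2026.

[2] G. Li, Y. Jiao, Y. Huang, Y. Wei and Y. Chen. Transformers meet in-context learning: a universal approximation theory. arXiv:2506.05200, 2025.

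[3] G. Carleo and M. Troyer. Solving the quantum many-body problem with artificial neural networks. *Science* 355, 2017.

[4] Y.-H. Zhang and M. Di Ventra. Transformer quantum state: a multipurpose model for quantum many-body problems. *Phys. Rev. B* 107, 2023.

[5] T. Westerhout, N. Astrakhantsev, K. S. Tikhonov, M. I. Katsnelson and A. A. Bagrov. Neural quantum states of frustrated magnets: generalization and sign structure. arXiv:1907.08186, 2019.

[6] N. Abrahamsen, Z. Ding, G. Goldshlager and L. Lin. Convergence of variational Monte Carlo simulation and scale-invariant pre-training. arXiv:2303.11602, 2023.

[7] M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with Transformers. arXiv:2601.15014, 2026.

[8] D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

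[9] K. Onak and X. Sun. Probability-revealing samples. *AISTATS*, 2018.

[10] M. Van den Nest. Simulating quantum computers with probabilistic methods. *Quantum Inf. Comput.* 11, 2011.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[12] Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

[13] D. Berend and A. Kontorovich. The missing mass problem. *Statist. Probab. Lett.* 82, 2012.

[14] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.

[15] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289, 1985.

[16] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A* 31, 1998.

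[17] D. Bruß and C. Macchiavello. Optimal state estimation for $d$-dimensional quantum systems. *Phys. Lett. A* 253, 1999.

[18] C. Butucea, M. Guţă and M. Nussbaum. Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. *Ann. Statist.* 46, 2018.

[19] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.

[20] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.* 7, 1996.
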